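# The Communication Cost of Compressed Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed Counting (CC) approximates the $\alpha$th frequency moment of a non-negative data stream at a cost that falls as $\Delta=|\alpha-1|\to0$. We determine how far this saving extends when $s$ sites, each holding a non-negative vector, talk to a coordinator. For $0\le\alpha\le1+1/\log_2 s$ with $\alpha\ne1$, small $\epsilon$, and dimension at least a polynomial in $s/\epsilon$, a $(1\pm\epsilon)$-approximation takes

$$\Theta\!\left(\frac{(s^{\Delta/3}-1)^3}{\Delta\,\epsilon^2}\right)$$

bits of communication, apart from an additive $\tilde O(s)$ term. The constants are absolute, and the lower bound allows public randomness and any number of rounds.

For fixed $0<\alpha<1$ the leading term is $\Theta(s^{1-\alpha}/\epsilon^2)$, compared with $\tilde O(s/\epsilon^2)$ for sending one sketch per site. Under the analogous conditions, Shannon entropy with additive error $\nu$ takes $\Theta(\log^3 s/\nu^2)$ bits, again apart from $\tilde O(s)$. A two-round protocol that rounds the CC counters attains this bound. If only the sum of the local vectors is non-negative, $\Omega(s/\nu^2)$ bits are necessary.

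## 1 Introduction

For a non-negative signal $A$ of length $D$, let $F_{(\alpha)}(A)=\sum_i A[i]^\alpha$, with $0^0=0$. One counter gives $F_{(1)}$. Li [10] argued that nearby moments should be almost as easy, and introduced Compressed Counting to realize this. We ask what the best possible dependence on $\Delta=|\alpha-1|$ is when the signal is collected at many sites.

### 1.1 The Distributed Strict-Turnstile Model

There are $s\ge2$ sites. Site $j$ observes a stream of insertions and deletions, which at the time of the query has produced a vector $A_j\in\mathbb Z_{\ge0}^D$. The signal is $A=\sum_jA_j$, and $F_{(1)}(A)\le M$ for a known $M\ge4$. A coordinator wants $F_{(\alpha)}=F_{(\alpha)}(A)$ within a factor $1\pm\epsilon$, or the Shannon entropy

$$H=-\sum_i\frac{A[i]}{F_{(1)}}\ln\frac{A[i]}{F_{(1)}}$$

within $\pm\nu$.

In each step the coordinator sends a message to one site, and that site replies. Messages are non-empty and self-delimiting, and a site sees only its own link. Public randomness and local computation are free. A protocol must succeed with probability $2/3$ on every input. Its cost is the worst-case total number of bits.

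Throughout, $\log$ has base 2. The constants $c,C$, and those hidden in $O,\Omega,\Theta$, are absolute unless $\alpha$ is said to be fixed. The notation $\tilde O$ hides logarithmic factors.

### 1.2 Previous Work

The geometric mean estimator of [10] has variance proportional to $\Delta$. Li and Zhang [11] improved this to $\Delta^2$ for $\alpha<1$. Clifford and Cosma [3] estimated $H$ directly from $O(1/\nu^2)$ skewed 1-stable projections.

Distributed moment estimation goes back to [5]. Woodruff and Zhang proved lower bounds of order $s^{\alpha-1}/\epsilon^2$ for fixed $\alpha>1$ [17] and $s/\epsilon^2$ for $\alpha=0$ [18]. The former was matched up to logarithmic factors in [6] for $\alpha\ge2$, and recently by Woodruff, Xie and Zhou [16] for $1<\alpha<2$.

For $0<\alpha<1$ and for entropy, the best protocols we know of send a sketch from every site. Their total costs are $\tilde O(s/\epsilon^2)$ and $\tilde O(s/\nu^2)$; see Jayaram and Woodruff [8]. There is an $\Omega(s/\nu^2)$ bound for entropy in [17], but its inputs have signed frequencies.

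### 1.3 The Cost Is Far Below $s/\epsilon^2$

Define

$$\Phi(s,\Delta)=\frac{(s^{\Delta/3}-1)^3}{\Delta}=\begin{cases}\Theta(\Delta^2\log^3s)&\text{if }\Delta\log s\le1,\\ \Theta(s^\Delta/\Delta)&\text{if }\Delta\log s\ge1/2.\end{cases}$$

**THEOREM 1.1.** *Let $0\le\alpha\le1+1/\log s$, $\alpha\ne1$, and $0<\epsilon\le c\min(1,\Delta\log s)$.*

*(a) $F_{(\alpha)}$ can be approximated within $1\pm\epsilon$ at cost*

$$O\big(\Phi(s,\Delta)/\epsilon^2+s\log(s/\epsilon)+s\log\log M\big).$$

*(b) If $D\ge(s/\epsilon)^C$ and $M\ge sD$, every protocol has cost $\Omega(\Phi(s,\Delta)/\epsilon^2+s)$, even for $A_j\in\{0,1\}^D$.*

**THEOREM 1.2.** *Let $0<\nu\le c$.*

*(a) $H$ can be approximated within $\pm\nu$ in two rounds at cost*

$$O\big(\log^3s/\nu^2+s\log(1/\nu)+s\log\log M\big).$$

*(b) If $D\ge(s/\nu)^C$ and $M\ge sD$, every protocol has cost $\Omega(\log^3s/\nu^2+s)$, even for $A_j\in\{0,1\}^D$.*

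Some restriction on $\epsilon$ is needed in Theorem 1.1(b). By the power mean inequality, the sum of the local moments, $G=\sum_jF_{(\alpha)}(A_j)$, already satisfies

$$s^{-\Delta}G\le F_{(\alpha)}\le s^{\Delta}G.\tag{1.1}$$

Informally, the three logarithms arise as follows. Suppose some items occur at one site and the others at about $\sqrt s$ sites. To get $H$ within $\nu$, one must find the fraction of shared items within about $\nu/\log s$, which takes $\log^2s/\nu^2$ samples. Deciding whether one sampled item is shared takes about $\log s$ bits. Theorem 1.2(b) shows that no protocol avoids the product of these costs.

### 1.4 Skewed Stable Random Projections

For $0<\alpha\le2$ and $u\ge0$, put

$$\psi(u)=\frac{u^\alpha-u}{\alpha-1}\quad(\alpha\ne1),\qquad \psi(u)=u\ln u\quad(\alpha=1).$$

A maximally-skewed $\alpha$-stable variable $r$, suitably scaled and shifted, satisfies $\mathrm E\,e^{-ur}=e^{\psi(u)}$ for all $u\ge0$ [14, Proposition 1.2.12]. If $R\in\mathbb R^D$ has i.i.d. entries of this law, then for every $a\ge0$,

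$$\mathrm E\,e^{-\langle R,a\rangle}=e^{\Psi(a)},\qquad\Psi(a)=\sum_i\psi(a[i]).\tag{1.2}$$

The projection $\langle R,A\rangle$ is a CC counter.

### 1.5 Estimators That Factor over the Sites

The exponential of a CC counter is a product with one factor per site. If each site independently rounds its factor without bias, the product remains exactly unbiased. We round so that almost all factors equal 1 and need not be sent.

At $\alpha=1$ the unrounded estimator is that of [3]. Randomized rounding of stable sketches was used in [8] to shorten each counter. Here it removes most of the counters.

### 1.6 Paper Organization

Section 2 lists consequences, and Section 3 derives moment formulas. Sections 4 and 5 give the protocols for small and large $\Delta\log s$. Section 6 proves the lower bounds. Section 7 treats local vectors of arbitrary sign.

## 2 Three Consequences

The statements below concern leading terms, under the hypotheses of the theorems they come from.

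### 2.1 Moments of Fixed Order

For fixed $0<\alpha<1$ the cost is $\Theta(s^{1-\alpha}/\epsilon^2)$. Together with [6, 16, 17, 18], this shows that the exponent of $s$ is $|\alpha-1|$ on both sides of $\alpha=1$.

### 2.2 Rényi Entropy

The Rényi entropy is $\frac1{1-\alpha}\ln(F_{(\alpha)}/F_{(1)}^\alpha)$. The sum $F_{(1)}$ is cheap to obtain, and it is constant on our hard instances. Additive error $\nu$ therefore corresponds to $\epsilon=\Theta(\nu\Delta)$, and the cost is

$$\Theta\left(\frac1{\nu^2}\Big(\frac{s^{\Delta/3}-1}{\Delta}\Big)^3\right).$$

As $\Delta\to0$, this tends to the Shannon bound.

### 2.3 The Role of Non-negativity

As a linear sketch, CC needs only the final signal $A$ to be non-negative. For communication, it matters whether each $A_j$ is non-negative. If not, the coefficient of $1/\nu^2$ rises from $\log^3s$ to at least order $s$ (Theorem 7.1).

## 3 Moments of the Local Factors

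In Sections 3 and 4, assume $1/2\le\alpha\le2$ and $\Delta\log s\le1$. The value $\alpha=1$ is allowed and will give the entropy. Assume $A\ne0$, and fix $\theta>0$ with $1/4\le\theta^\alpha G\le1$. Define

$$a_j=\theta A_j,\qquad a=\theta A,\qquad p_j=F_{(\alpha)}(a_j),\qquad J=\Psi(a)-\sum_j\Psi(a_j).$$

Then $\sum_jp_j\le1$, and $F_{(\alpha)}(a)\le2$ by (1.1). Also $J\ge0$, since $\psi$ is convex with $\psi(0)=0$.

The number $J$ is the only non-local quantity we need:

$$F_{(\alpha)}=G+(\alpha-1)\theta^{-\alpha}J\qquad(\alpha\ne1),\tag{3.3}$$

$$H=\ln F_{(1)}-\frac1{F_{(1)}}\Big(\frac J\theta+\sum_{j,i}A_j[i]\ln A_j[i]\Big)\qquad(\alpha=1).\tag{3.4}$$

Site $j$ can compute the factor

$$\xi_j=\exp\big(-\langle R,a_j\rangle-\Psi(a_j)\big).$$

Let $\Xi=\prod_j\xi_j$.

**LEMMA 3.1.** *For $q\ge0$,*

$$\mathrm E\,\xi_j^q=e^{\psi(q)p_j},\qquad \mathrm E\,\Xi^q=e^{qJ+\psi(q)F_{(\alpha)}(a)}.$$

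*In particular, $\mathrm E\,\xi_j=1$ and $\mathrm E\,\Xi=e^J$.*

*Proof:* Use (1.2) and the identity $\Psi(qa)-q\Psi(a)=\psi(q)F_{(\alpha)}(a)$. □

Since $\psi(q)=q\int_1^qu^{\alpha-2}du$, we have

$$|\psi(q)|\le\max(q,q^\alpha)\,|\ln q|.\tag{3.5}$$

Define weights $w_j=\frac12\big(p_j/\sum_lp_l+1/s\big)$. They sum to 1 and satisfy $w_j\ge p_j/2$ and $w_j\ge1/(2s)$.

**LEMMA 3.2.** $\mathrm E\max(1,\xi_j)^{1/w_j}\le(2s)^9$.

*Proof:* Let $q=1/w_j\in[1,2s]$. Then $qp_j\le2$ and $q^\Delta\le4$, so (3.5) gives $\psi(q)p_j\le8\ln(2s)$. By Lemma 3.1, the expectation is at most $1+(2s)^8$. □

## 4 The Product Estimator

### 4.1 Rounding

Let $\eta=1/(8\log s)$. Using private randomness, site $j$ rounds $\xi_j$ to one of the two neighboring points of the grid $\{e^{\eta n}:n\in\mathbb Z\}$, with conditional mean $\xi_j$. Call the result $\hat\xi_j=e^{\eta n_j}$, and put $\hat\Xi=\prod_j\hat\xi_j$. From $k$ independent repetitions, the coordinator forms

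$$\hat J=\ln\Big(\frac1k\sum_{l=1}^k\hat\Xi^{(l)}\Big).$$

### 4.2 Variance and Message Length

**LEMMA 4.1.** $\mathrm E\,\hat\Xi=e^J$ *and* $\mathrm E\,\hat\Xi^2=O(e^{2J})$.

*Proof:* See Appendix A. □

**LEMMA 4.2.** $\mathrm E\ln(1+|n_j|)=O(w_j\log^2s)$.

*Proof:* See Appendix B. □

Thus, in expectation, only $O(\log^2s)$ of the $s$ sites have $n_j\ne0$.

### 4.3 Communication Bound

**THEOREM 4.1.** *Let $1/2\le\alpha\le2$, $0<\Delta\log s\le1$ and $0<\epsilon\le1/2$. Two rounds and*

$$O\big(\Delta^2\log^3s/\epsilon^2+s\log(1/\epsilon)+s\log\log M\big)$$

*bits suffice to approximate $F_{(\alpha)}$ within $1\pm\epsilon$. The same protocol at $\alpha=1$ gives Theorem 1.2(a).*

*Proof:* In the first round, each site reports $F_{(\alpha)}(A_j)$ with relative error $\epsilon/4$. This takes $O(\log(1/\epsilon)+\log\log M)$ bits. If all reports are zero, the answer is zero. Otherwise the coordinator announces a power of two $\theta^\alpha$ with $1/4\le\theta^\alpha G\le1$.

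In the second round, each site sends its $k$ integers $n_j^{(l)}$ in blocks of $s$. For each block it lists the positions and values of the non-zero integers, followed by an end marker. A non-zero integer $n$ takes $O(\log s+\log(1+|n|))$ bits. By Lemma 4.2, the expected total is

$$O\big(s\lceil k/s\rceil+k\log^3s\big)=O(s+k\log^3s).$$

We abort at ten times this expectation.

For $\delta\le1$, Lemma 4.1 and Chebyshev's inequality give $|\hat J-J|\le\delta$ with probability $0.9$, using $k=O(1/\delta^2)$. Take $\delta=\min(1,\epsilon/(16\Delta))$. Since $\theta^{-\alpha}\le4G\le8F_{(\alpha)}$, the error in (3.3) is at most

$$\epsilon G/4+8\Delta\delta F_{(\alpha)}\le\epsilon F_{(\alpha)}.$$

The cost is as stated, because $k=O(1+\Delta^2/\epsilon^2)$ and $\log^3s=O(s)$.

For the entropy, each site first reports $F_{(1)}(A_j)$ and $\sum_iA_j[i]\ln A_j[i]$ with relative error $c\nu/\ln M$. We then take $\delta=\nu/8$ and use (3.4), in which every term is at most $\ln M$. □

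## 5 The Empty-Column Estimator

For $\alpha<1$ and larger $\Delta\log s$, the sites round to $\{0,1\}$. The resulting bits can be strongly correlated across sites, and the protocol takes advantage of this.

Let $0<\alpha<1$. In this section $R$ has i.i.d. positive stable entries with $\mathrm E\,e^{-ur}=e^{-u^\alpha}$. Site $j$ draws a private standard exponential $E_j$ and sets

$$T_j=(E_j/\langle R,A_j\rangle)^\alpha.$$

For $\alpha=0$, assign a public standard exponential to each item, and let $T_j$ be their minimum over the support of $A_j$. In both cases $T_j=\infty$ if $A_j=0$. For every set $Q$ of sites, the Laplace transform gives

$$\Pr\Big(\min_{j\in Q}T_j>\tau\Big)=\exp\Big(-\tau F_{(\alpha)}\Big(\sum_{j\in Q}A_j\Big)\Big),\tag{5.6}$$

and for $\alpha=0$ this is immediate. Reductions of concave moments to distinct counting of this kind are due to Cohen [4] and to Pettie and Wang [12].

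Call $(\mathbf 1[T_j\le\tau])_{j\le s}$ a *column*.

**LEMMA 5.1.** *There is a prefix-free code for $\{0,1\}^s$, independent of the input, under which a column has expected length $O(1+\tau F_{(\alpha)}s^\Delta/\Delta)$.*

*Proof:* Place the sites at the leaves of a binary tree of depth $\lceil\log s\rceil$. Call a node active if some site below it has bit 1. Write one bit saying whether the root is active. Then write two bits for the children of each active internal node.

By concavity, the moments of the at most $2^\ell$ partial sums at depth $\ell$ add up to at most $2^{\ell\Delta}F_{(\alpha)}$. By (5.6), the expected number of active nodes at that depth is at most $\tau F_{(\alpha)}2^{\ell\Delta}$. Summing over $\ell$ gives the bound. □

The next lemma is a standard interactive form of Slepian–Wolf coding [15].

**LEMMA 5.2.** *Let site $j$ hold $b_j\in\{0,1\}^k$, and fix a prefix-free code for the tuple $b=(b_1,\dots,b_s)$. With probability $0.95$, the coordinator can learn $b$ using $O(\mathrm{length}(b)+s\log s)$ bits.*

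*Proof:* By Kraft's inequality there is a distribution $\mu$ with $\mu(b)\ge2^{-\mathrm{length}(b)}$ for all $b$. Visit the sites in order. At stage $t=1,2,4,\dots$, site $j$ extends a public random linear hash of $b_j$ to $2t+\lceil\log(20s)\rceil$ bits. The coordinator accepts a string that matches the hash and has $\mu$-probability at least $2^{-t}$ given $b_1,\dots,b_{j-1}$.

There are at most $2^t$ candidates at stage $t$. A wrong string is therefore accepted at site $j$ with probability at most $\sum_t2^{-t}/(20s)\le1/(20s)$. Otherwise, site $j$ costs $O(\log s-\log\mu(b_j\mid b_1,\dots,b_{j-1}))$ bits. Now sum over $j$. □

**THEOREM 5.1.** *For $0\le\alpha<1$ and $0<\epsilon\le1/2$, $F_{(\alpha)}$ can be approximated within $1\pm\epsilon$ at cost*

$$O\big(s^\Delta/(\Delta\epsilon^2)+s\log s+s\log\log M\big).$$

*Proof:* Each site sends $\lfloor\log T_j\rfloor$, in $O(\log\log M)$ expected bits. If all $T_j$ are infinite, the answer is zero. Otherwise the coordinator announces $\tau=2^{\min_j\lfloor\log T_j\rfloor}$. By (5.6), $0.01\le\tau F_{(\alpha)}\le4$ with probability at least $0.96$.

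The sites then generate $k=O(1/\epsilon^2)$ fresh columns, which the coordinator learns by Lemmas 5.1 and 5.2. A column is all zero with probability $e^{-\tau F_{(\alpha)}}$. If $\hat z$ is the fraction of such columns, then $-\tau^{-1}\ln\hat z$ is within $1\pm\epsilon$ of $F_{(\alpha)}$ with probability $0.95$. Aborting at a large constant times the stated cost adds at most $0.1$ to the failure probability. □

This protocol uses many rounds, and its decoder is an exhaustive search. Theorems 4.1 and 5.1 together prove Theorem 1.1(a), since every case outside Theorem 4.1 has $\alpha<1$ and $\Delta\log s\ge1/2$.

## 6 The Lower Bound

We write $h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$ for the squared Hellinger distance. Recall that $\mathrm{TV}^2/2\le h^2\le\mathrm{KL}$. The entropy of a transcript $\Pi$ is written $\mathrm{Ent}(\Pi)$.

### 6.1 The Hard Instances

For entropy, read $\Delta=0$ below. Set

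$$d=\Big\lceil\tfrac12\min(\log s,1/\Delta)\Big\rceil,\qquad\gamma=\tfrac12s^{-\Delta},\qquad\beta=\gamma/d.$$

An item is a triple $(g,u,z)$ consisting of a group $g\in[N]$, a position $u\in\{0,1\}^d$, and a key $z\in[K]$.

Draw a table $Y$ of independent uniform keys $Y_{g,u}$. Independently for each group $g$, each site picks a uniform position $u$ and holds one copy of an item $(g,u,z)$. With probability $\pi$ it *copies* the key $z=Y_{g,u}$. Otherwise it draws a *fresh* uniform key. Given $Y$, the sites are independent.

For $0\le\rho\le1$, put $\pi_\rho=(1-\beta(1+\rho)/4)^d$. Bernoulli's inequality and the mean value theorem give

$$1-\pi_\rho\le\gamma/2\le1/4,\qquad\pi_0-\pi_\rho\ge\gamma\rho/8.\tag{6.7}$$

**LEMMA 6.1.** *Assume the hypotheses of Theorem 1.1(b) or Theorem 1.2(b). For a large constant $C_1$, set respectively*

$$\rho=\frac{C_1\epsilon}{\min(1,\Delta\log s)}\qquad\text{or}\qquad\rho=\frac{C_1\nu}{\log s}.$$

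*There are $N,K$ with $N2^dK\le D$ for which the outputs of any correct protocol under $\pi=\pi_\rho$ and $\pi=\pi_0$ have total variation distance at least $1/4$.*

*Proof:* See Appendix C. □

### 6.2 From Many Sites to One Link

Fix $Y$ and the public coins. For $S\subseteq[s]$, let $P_S$ be the law of the whole transcript when the sites in $S$ use $\pi_0$ and the others use $\pi_\rho$. Since the sites are independent,

$$P_S(\omega)=q_0(\omega)\prod_{j=1}^sq_j\big(\omega_j,\mathbf 1[j\in S]\big),\tag{6.8}$$

where $\omega_j$ is the part of $\omega$ on link $j$.

The following inequality is due to Jayram [9]. Its use together with a strong data processing inequality follows [2].

**LEMMA 6.2.** $h^2(P_\emptyset,P_{[s]})\le4\sum_jh^2(P_\emptyset,P_{\{j\}})$.

*Proof:* See Appendix D. □

### 6.3 The Information Carried by One Link

Consider two players, Alice with $x\in\{0,1\}^n$ and Bob with $y\in\{0,1\}^n$. Each coordinate independently receives one of three types.

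- With probability $(1-\beta)/2$, $x_\ell$ is uniform and $y_\ell=0$.
- With probability $(1-\beta)/2$, $x_\ell=0$ and $y_\ell$ is uniform.
- With probability $\beta$, the coordinate is *special*: $x_\ell$ and $y_\ell$ are uniform bits that agree with probability $(1+\rho)/2$.

Call this law $\lambda_\rho$. Under it, $\Pr(x_\ell=y_\ell=1)=\beta(1+\rho)/4$.

**LEMMA 6.3.** *Let $\beta\le1/2$. Consider any two-party protocol with transcript $\Pi$. Let $\mathcal L_\rho$ be the joint law of the public coins, $y$ and $\Pi$ under $\lambda_\rho$. Then*

$$\mathrm{KL}(\mathcal L_\rho\,\|\,\mathcal L_0)=O\big(\beta\rho^2\,\mathrm{Ent}(\Pi)\big),$$

*where the entropy is taken under $\lambda_\rho$.*

*Proof:* See Appendix E. □

The factor $\rho^2$ comes from the Gap-Hamming inequality of [7], and the factor $\beta$ from the disjointness argument of [1]. The idea of composing these two problems is from [17, 18]. Below we also pack $d$ coordinates into a single item, which produces the third logarithm.

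### 6.4 Communication Bound

*Proof of Theorems 1.1(b) and 1.2(b):* Let a correct protocol have cost $b$.

First we show $b\ge(s-1)/3$. Consider the input on which site 1 holds one item and the other sites hold nothing. Giving a different item to a site $j\ge2$ changes $F_{(\alpha)}$ from 1 to 2, and $H$ from 0 to $\ln2$. Hence each such site is contacted with probability at least $1/3$ on the first input.

Now fix a site $j$. Alice and Bob receive $n=Nd$ coordinates and split them into blocks $x_g,y_g\in\{0,1\}^d$. With public coins they draw uniform shifts $\sigma_g\in\{0,1\}^d$ and two tables $U,U'$ of independent uniform keys.

Alice plays site $j$. In group $g$ she takes the position $u_g=x_g\oplus\sigma_g$ and the key $U_{g,u_g}$. Bob defines

$$Y_{g,u}=\begin{cases}U_{g,u}&\text{if }(u\oplus\sigma_g)\wedge y_g=0,\\U'_{g,u}&\text{otherwise.}\end{cases}$$

He privately generates all other sites from $Y$ with parameter $\pi_\rho$. He then simulates them and the coordinator. The players exchange only the transcript $\Pi_j$ of link $j$.

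For any fixed $x,y$, the table $Y$ is uniform, and the positions $u_g$ are uniform and independent of it. Alice's key equals $Y_{g,u_g}$ if $x_g\wedge y_g=0$, and it is fresh otherwise. Thus under $\lambda_\rho$ site $j$ has parameter $\pi_\rho$, and under $\lambda_0$ it has parameter $\pi_0$.

By (6.8), the likelihood ratio between $P_\emptyset$ and $P_{\{j\}}$ depends only on $\Pi_j$. Their Hellinger distance therefore equals that of their marginals on $\Pi_j$. The table $Y$ is a function of $y$ and the public coins. Averaging over $Y$ and the protocol's public coins, data processing and Lemma 6.3 give

$$\mathrm E\,h^2(P_\emptyset,P_{\{j\}})=O\big(\beta\rho^2\,\mathrm{Ent}(\Pi_j)\big).$$

For every $j$, this entropy is taken under the same input law, in which all sites use $\pi_\rho$. A random bit string of expected length $m$ has entropy at most $2m+1$ bits. So $\sum_j\mathrm{Ent}(\Pi_j)\le2b+s=O(b)$.

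Lemmas 6.1 and 6.2 now give

$$\frac1{32}\le\mathrm E\,h^2(P_\emptyset,P_{[s]})=O(\beta\rho^2b),\qquad\text{so}\qquad b=\Omega\Big(\frac{d}{\gamma\rho^2}\Big).$$

For moments, this is

$$\Omega\big(\min(\log s,1/\Delta)\cdot s^\Delta\cdot\min(1,\Delta\log s)^2/\epsilon^2\big)=\Omega\big(\Phi(s,\Delta)/\epsilon^2\big).$$

For entropy, it is $\Omega(\log^3s/\nu^2)$. □

## 7 When Only the Sum Is Non-negative

Suppose an item may be inserted at one site and deleted at another. CC still applies, by linearity. It uses $O(1+\Delta^2/\epsilon^2)$ counters per site for $\alpha<1$ [11], and $O(1/\nu^2)$ for entropy [3]. In this model the factor $s$ cannot be saved.

**THEOREM 7.1.** *Allow the $A_j$ to have integer entries of absolute value up to $300s^2D$, subject only to $A\ge0$.*

*For $0\le\alpha\le2$, $\alpha\ne1$, $\epsilon\le c\Delta$ and $D\ge\epsilon^{-C}$, approximating $F_{(\alpha)}$ costs $\Omega(s\Delta^2/\epsilon^2)$.*

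*For $\nu\le c$ and $D\ge\nu^{-C}$, approximating $H$ costs $\Omega(s/\nu^2)$.*

*Proof:* We use the symmetrization method of [13]. Let a protocol have cost $b$, and let Alice and Bob hold $x,y\in\{0,1\}^D$. With public coins they pick a uniform site $j^*$ and independent uniform masks $U_1,\dots,U_s\in[Q]^D$, where $Q=200s^2D$.

With indices modulo $s$, site $j$ receives $U_j-U_{j+1}$. In addition, site $j^*$ receives $x$ and site $j^*+1$ receives $y$. The sum of all inputs is $x+y$. Alice simulates site $j^*$, and Bob simulates the rest.

Compare this with the input in which site 1 receives all of $x+y$. The two differ by shifting each mask by a vector between $0$ and $x+y$. Their laws are therefore within $2sD/Q=1/(100s)$ in total variation. The second law does not depend on $j^*$, so link $j^*$ carries at most $2b/s$ bits in expectation.

Aborting at $40b/s$ bits and taking the median of a constant number of runs gives a two-site protocol of cost $O(b/s+1)$. Now apply Theorems 1.1(b) and 1.2(b) with two sites. □

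## 8 Conclusion

For non-negative local data and $0\le\alpha\le1+1/\log s$, $\alpha\neq1$, the leading term of the communication cost is $\Phi(s,\Delta)/\epsilon^2$, up to absolute constants. For Shannon entropy it is $\log^3s/\nu^2$. For $\alpha>0$, the optimal protocols send rounded CC counters, so no other method improves these terms by more than a constant factor.

We have not determined the additive $\tilde O(s)$ term exactly. We also do not know whether the bound of Section 5 can be reached in a constant number of rounds, or whether the same formula holds for $1+1/\log s<\alpha\le2$.

## A Proof of Lemma 4.1

Given $R$, the roundings are independent and unbiased. Hence $\mathrm E\,\hat\Xi=\mathrm E\,\Xi=e^J$.

Write $\ln\xi_j=\eta n+t$ with $n\in\mathbb Z$ and $0\le t<\eta$. Then

$$\mathrm{Var}(\hat\xi_j\mid R)=\xi_j^2(e^{\eta-t}-1)(1-e^{-t})\le2\xi_j^2\,t(\eta-t)\le2\eta\,\xi_j^2\,|\ln\xi_j|.$$

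The last step holds because $\min(t,\eta-t)$ is the distance from $\ln\xi_j$ to $\eta\mathbb Z$, and $0\in\eta\mathbb Z$. Therefore

$$\mathrm E(\hat\xi_j^2\mid R)\le\xi_j^2e^{2\eta|\ln\xi_j|}=\xi_j^{2-2\eta}\max(1,\xi_j)^{4\eta}.$$

Put $V=\prod_j\max(1,\xi_j)$. Hölder's inequality with exponents $1/w_j$, together with Lemma 3.2, gives $\mathrm EV\le(2s)^9$. Since $8\eta\le1$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathrm E\,\hat\Xi^2\le\big(\mathrm E\,\Xi^{4-4\eta}\big)^{1/2}\big(\mathrm EV^{8\eta}\big)^{1/2}\le\big(\mathrm E\,\Xi^{4-4\eta}\big)^{1/2}(2s)^{36\eta}.$$

The last factor is at most $2^9$. By Lemma 3.1, (3.5) and $F_{(\alpha)}(a)\le2$, the first factor is $O(e^{(2-2\eta)J})$. This is $O(e^{2J})$ because $J\ge0$.

## B Proof of Lemma 4.2

Drop the index $j$, and put $L=|\ln\xi|$. Since $\mathrm E\,\xi=1$, Lemma 3.2 and Jensen's inequality give

$$\mathrm E|\xi-1|=2\,\mathrm E(\xi-1)_+\le2\min\big(1,(2s)^{9w}-1\big)=O(w\log s).$$

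For $y\ge1$ and $q=1/y$,

$$\begin{aligned}(1-e^{-1})\Pr(\xi<e^{-y})&\le\mathrm E(1-\xi^q)_+\\&=1-\mathrm E\,\xi^q+\mathrm E(\xi^q-1)_+\\&\le p\,|\psi(q)|+q\,\mathrm E(\xi-1)_+.\end{aligned}$$

By (3.5) and $\alpha\ge1/2$, we have $|\psi(q)|\le y^{-1/2}\ln y$. Since $p\le2w$,

$$\mathrm E\big(\mathbf 1[\xi<1/e]\ln L\big)=\int_1^\infty\Pr(\xi<e^{-y})\,\frac{dy}y=O(w\log s).$$

Pointwise, $\ln(1+L)\le3|\xi-1|+\mathbf 1[\xi<1/e]\ln L$. Hence $\mathrm E\ln(1+L)=O(w\log s)$.

Next we check that $\mathrm E(|n|\mid\xi)\le2L/\eta$. If $L\ge\eta$, then $|n|\le L/\eta+1\le2L/\eta$. If $L<\eta$, then $|n|\le1$, and $n\ne0$ with probability $|\xi-1|/|e^{\pm\eta}-1|\le2L/\eta$, where the sign is that of $\ln\xi$.

By Jensen's and Bernoulli's inequalities,

$$\mathrm E\ln(1+|n|)\le\mathrm E\ln(1+2L/\eta)\le\frac2\eta\,\mathrm E\ln(1+L)=O(w\log^2s).$$

## C Proof of Lemma 6.1

We choose $C_1$ first, and then take $c$ small enough that $\rho\le1$. Let $N=\lceil400s^2/\epsilon^2\rceil$, with $\nu$ in place of $\epsilon$ for entropy, and let $K=100Ns^2$. Since $2^d\le2\sqrt s$, the items fit in $[D]$.

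With probability at least $0.99$, no item with a fresh key coincides with an item at another site. We therefore analyze the idealized instance in which such coincidences never occur. In it, the groups are independent. An item held by a given site has multiplicity 1 if its key is fresh. If its key is copied, it has multiplicity $1+W$, where $W\sim\mathrm{Bin}(s-1,\pi2^{-d})$.

For $\pi\in\{\pi_0,\pi_\rho\}$, (6.7) gives $\mathrm EW\ge\sqrt s/8$. Also $\mathrm EW^2\le(\mathrm EW)^2+\mathrm EW$. By the Paley–Zygmund inequality, $W>\mathrm EW/2$ with probability at least $1/36$. On that event $1+W\ge\max(2,\sqrt s/16)\ge s^{1/10}$. Thus

$$\Pr\big(1+W\ge s^{1/10}\big)\ge1/36.\tag{C.9}$$

*Moments.* $F_{(\alpha)}$ is the sum of $(\text{multiplicity})^{\alpha-1}$ over all pairs of a site and a group. Its mean is $sNf(\pi)$, where

$$f(\pi)=1+\pi v(\pi),\qquad v(\pi)=\mathrm E(1+W)^{\alpha-1}-1.$$

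The function $v$ has constant sign, and $|v|$ increases with $\pi$. By (6.7) and (C.9),

$$|f(\pi_0)-f(\pi_\rho)|\ge(\pi_0-\pi_\rho)\,|v(\pi_\rho)|\ge\frac{\gamma\rho}8\cdot\frac{1-s^{-\Delta/10}}{36}=\Omega(C_1\gamma\epsilon).$$

Both values of $f$ are at most $9\gamma$. For $\alpha>1$, this holds because $f\le s^\Delta\le2$ and $\gamma\ge1/4$. For $\alpha<1$, we use $\mathrm E(1+W)^{-1}\le2^d/(s\pi)$, Jensen's inequality, and $d\Delta\le3/2$:

$$f(\pi)\le1-\pi+\Big(\frac{2^d}{s\pi}\Big)^\Delta\le\frac\gamma2+4s^{-\Delta}\le9\gamma.$$

For large $C_1$, the two means therefore differ by at least $10\epsilon$ times the larger one. Each group contributes between $1$ and $2s$ to $F_{(\alpha)}$. By Chebyshev's inequality, $F_{(\alpha)}$ is within $1\pm\epsilon$ of its mean with probability $0.99$.

*Entropy.* The quantity $\ln(sN)-H$ is the average of $\ln(\text{multiplicity})$ over the same pairs. Its mean is $\pi\,\mathrm E\ln(1+W)$, and the second factor increases with $\pi$. By (6.7) and (C.9), the two means differ by $\Omega(\rho\log s)$, which exceeds $10\nu$ for large $C_1$. The average over one group lies in $[0,\ln s]$. So $H$ is within $\nu$ of its mean with probability $0.99$.

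In both cases, comparing the output with the midpoint of the two means identifies $\pi$ with probability at least $2/3-0.02$. The total variation distance is thus at least $1/4$.

## D Proof of Lemma 6.2

By adding dummy sites, assume that $s$ is a power of two. Put $e_S=\sqrt{P_S}-\sqrt{P_\emptyset}$ and $\delta(S)=h^2(P_\emptyset,P_S)$, so that $\|e_S\|^2=2\delta(S)$. For disjoint $S$ and $T$, (6.8) gives $P_SP_T=P_\emptyset P_{S\cup T}$. Hence

$$\langle e_S,e_T\rangle=\delta(S)+\delta(T)-\delta(S\cup T).$$

Let $\delta_k$ be the average of $\delta(S)$ over sets of size $k$. Take a random partition of $[s]$ into $m=s/k\ge2$ such sets. Then

$$0\le\mathrm E\Big\|\sum_Se_S\Big\|^2=2m\delta_k+m(m-1)(2\delta_k-\delta_{2k}).$$

Thus $\delta_{2k}\le2\delta_k\,m/(m-1)$. Iterating gives

$$\delta_s\le s\delta_1\prod_{i\ge1}(1-2^{-i})^{-1}\le4s\delta_1.$$

## E Proof of Lemma 6.3

We use three facts.

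**(i)** (Hadar, Liu, Polyanskiy and Shayevitz [7].) Let $X,X'$ be strings formed from i.i.d. pairs of uniform bits that agree with probability $(1+\rho)/2$. Let $\Pi$ be the transcript of any interactive private-coin protocol on $(X,X')$. Write $P$ for the joint law, and $Q$ for the law when $X$ and $X'$ are independent and uniform. Then

$$\mathrm{KL}(P_{\Pi X'}\|Q_{\Pi X'})\le I(X;X')-I(X;X'\mid\Pi)\le\rho^2\,I(\Pi;X,X').$$

**(ii)** (Bar-Yossef, Jayram, Kumar and Sivakumar [1].) If a uniform bit $Z$ selects one of two laws $\Pi_0,\Pi_1$ for $\Pi$, then $I(\Pi;Z)=\Omega(h^2(\Pi_0,\Pi_1))$. If $\Pi_{ab}$ is the transcript law of a private-coin protocol on input bits $(a,b)$, then $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})$.

**(iii)** If $Z$ selects the law $\Pi_z$ with probability $m_z$, then $I(\Pi;Z)\le4\sum_{z<z'}h^2(\Pi_z,\Pi_{z'})$, in nats.

To verify (iii), let $\bar\Pi=\sum_zm_z\Pi_z$. Bounding KL by $\chi^2$ gives

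$$I(\Pi;Z)\le\sum_{z<z'}m_zm_{z'}\sum_\omega\frac{(\Pi_z(\omega)-\Pi_{z'}(\omega))^2}{\bar\Pi(\omega)}.$$

Now use $\bar\Pi\ge\min(m_z,m_{z'})(\Pi_z+\Pi_{z'})$ and $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$.

We turn to the lemma. It suffices to prove it for each fixed value of the public coins. Let $T$ be the vector of types, $S$ the set of special coordinates, and $Z_\ell=(x_\ell,y_\ell)$. All information quantities below are taken under $\lambda_\rho$.

*Step 1: the special coordinates.* Given $T$, the players can sample their non-special bits privately. We then have a private-coin protocol on $(x_S,y_S)$. The probability of a transcript is a function of $x$ times a function of $y$. Hence the law of Bob's non-special bits given $(T,y_S,\Pi)$ is the same under $\lambda_\rho$ and $\lambda_0$. The law of $T$ is also the same. Fact (i) gives

$$\mathrm{KL}(\mathcal L_\rho\|\mathcal L_0)\le\rho^2\,I(\Pi;Z_S\mid T).\tag{E.10}$$

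*Step 2: making all bits independent.* Generate a special coordinate as follows. With probability $\rho$, draw a uniform bit $V_\ell$ and set $x_\ell=y_\ell=V_\ell$. Otherwise set $V_\ell=*$ and draw $x_\ell,y_\ell$ independently. Put $V_\ell=*$ on non-special coordinates. Given $(T,V)$, all $2n$ input bits are independent.

Let $C_\ell=(T_{-\ell},V_{-\ell},Z_{<\ell})$. This is independent of $(T_\ell,V_\ell,Z_\ell)$. Given $C_\ell$, let $\Pi_{ab}$ be the transcript law when $Z_\ell=(a,b)$. These four laws come from a private-coin protocol on $(a,b)$. Put

$$e_\ell=\mathrm E_{C_\ell}\big[h^2(\Pi_{00},\Pi_{10})+h^2(\Pi_{00},\Pi_{01})\big].$$

Each non-special type has probability at least $1/4$. By the chain rule and (ii),

$$\mathrm{Ent}(\Pi)\ge I(\Pi;Z\mid T,V)=\sum_\ell I(\Pi;Z_\ell\mid T_\ell,V_\ell,C_\ell)=\Omega\Big(\sum_\ell e_\ell\Big).\tag{E.11}$$

*Step 3: the special coordinates receive a $\beta$ share.* Apply the chain rule to $I(\Pi;Z_S\mid T)$. Conditioning on further variables that are independent of $Z_\ell$ can only increase the term for coordinate $\ell$. Therefore

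$$I(\Pi;Z_S\mid T)\le\beta\sum_\ell I(\Pi;Z_\ell\mid C_\ell,\ \ell\in S).$$

By (ii) and the triangle inequality, all six Hellinger distances among the $\Pi_{ab}$ are $O\big(h(\Pi_{00},\Pi_{10})+h(\Pi_{00},\Pi_{01})\big)$. By (iii), the $\ell$th term of the last sum is $O(e_\ell)$. Combining this with (E.10) and (E.11) proves the lemma.
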